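# Optimal Sampling in Bayesian Process Control with Multiple Rare Assignable Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when to sample a process that can be driven out of control by any of $N$ assignable causes. The setting is the total-reward model of Wang and Lee (2012), with the sampling times made part of the policy. Each observation has a positive cost, several may be taken at the same instant, and each cause has finite, positive Kullback–Leibler information. We let the total failure rate $\lambda$ tend to zero, with the other data fixed, and measure loss against a controller who sees the failure. The optimal loss under adaptive sampling has order $\lambda^{-1/2}$, and we characterize its constant. Our main result is that a two-interval chart on one scalar statistic is asymptotically within a factor $\sqrt3$ of this optimum, whatever the number of causes, their densities and their costs. If the sampling times are fixed in advance, the optimal loss has order $\sqrt{\log(1/\lambda)/\lambda}$, and its constant is determined by the minimal energy of point masses on a line. Equally spaced single observations are never asymptotically optimal among such plans. When the causes that are hard to detect carry enough of the cost, a nested cycle of small and large samples attains the minimal energy. For some process with three causes, no cycle attains it.

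## 1. Introduction

A control chart has to settle two questions: when to stop the process, and when to look at it. When failures are rare, most observations are spent on a process that is in control, so the second question has a large effect on cost.

A process can usually fail in several ways. A large, expensive shift calls for frequent small samples, while a small shift can be confirmed only by a large one. One sampling plan must serve all these causes.

The non-Bayesian design of Duncan (1956, 1971) optimizes a common sample size and interval. Reynolds and Stoumbos (2004) compare grouped and individual observations for particular charts, and Reynolds et al. (1988) let a chart switch between a long and a short interval. These studies work within given families of designs.

Bayesian control goes back to Girshick and Rubin (1952) and Shiryaev (1963). For multiple causes and a fixed interval, Wang and Lee (2012) prove that a conditional control limit policy is optimal; see also Dayanik et al. (2008) and Wang and Lee (2015). Wang and Lee (2012) compute the policy on a grid over the $N$-dimensional belief simplex, bound the best fixed interval, and name adaptive sampling as their first open direction. Tagaras and Nikolaidis (2002), who evaluate adaptive Bayesian charts for one cause, had cautioned that the optimal policy for several causes might be too complex to use.

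Adaptive sampling is well understood for a single shift in a Brownian drift. Assaf (1988) and Assaf and Ritov (1989) show how much it shortens the delay, and Srivastava and Wu (1994) prove that two sampling rates are optimal in the Shiryaev–Roberts procedure. Yakir (1996) treats an unknown positive normal shift under a bound on the false alarm probability. Banerjee and Veeravalli (2014) obtain first-order minimax optimality for composite alternatives, in a regime where the first-order delay does not depend on the sampling budget. We know of no earlier constant-factor guarantee for the trade-off between sampling cost and delay with arbitrary causes, and of no characterization of the best plan fixed in advance.

This paper supplies both in the limit of rare failures. The main contribution is a lower bound on all adaptive policies in terms of one number, the expected minimum of two independent stationary Shiryaev–Roberts statistics. A chart with one warning limit and one action limit meets this bound within a factor $\sqrt3$. Neither the bound nor the chart requires a grid on the belief space.

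Section 2 gives the model. Section 3 treats adaptive sampling, and Section 4 explains how the chart is computed. Section 5 treats plans fixed in advance. Section 6 gives an example and Section 7 concludes. Proofs are in the Appendix.

## 2. The Model

### 2.1. Process dynamics

The process leaves control at an exponential time $\theta$ with rate $\lambda$. The cause $J$ is independent of $\theta$, with $P(J=i)=p_i>0$ for $i=1,\dots,N$. Out-of-control states are absorbing.

Observation $Y_k$ is taken at time $t_k=h_1+\dots+h_k$. Given $\theta$, $J$ and the past, it has density $f_0$ if $t_k<\theta$ and $f_J$ otherwise. We assume throughout that
$$0<I_i=\int f_i\log(f_i/f_0)<\infty .$$
Put $L_i=f_i/f_0$ and $b_i=1/I_i$, and number the causes so that $b_1\le\dots\le b_N$. Thus cause $N$ is the hardest to detect. Under $P_0$, all observations are independent with density $f_0$.

A policy consists of the intervals $h_k\ge0$ and an almost surely finite stopping index $\tau\ge 0$. We compare three classes.

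- *Adaptive:* $h_k$ is any function of $Y_1,\dots,Y_{k-1}$.
- *Prescheduled:* the $h_k$ are deterministic.
- *Fixed interval:* all $h_k$ equal one positive constant. This is the class of Wang and Lee (2012).

In each class $\tau$ is an arbitrary stopping time. Observations separated by zero intervals form one sample.

### 2.2. The loss

The process earns $r>0$ per unit time. Cause $i$ costs $c_i>r$ per unit time, each observation costs $d>0$, and stopping in state $i\in\{0,\dots,N\}$ costs $T_i\ge 0$. If $X$ is the state at time $t_\tau$, the total reward is
$$rt_\tau-d\tau-c_J(t_\tau-\theta)^+-T_X .$$
A controller who sees the failure and stops at $\theta$ earns $r/\lambda-\bar T$ on average, where $\bar T=\sum_i p_iT_i$. The *loss* $\mathcal L$ of a policy is this amount minus its expected reward.

**Lemma 1.** *Let $\alpha=P(t_\tau<\theta)$, $\mathcal D=E[(c_J-r)(t_\tau-\theta)^+]$ and $A=r/\lambda+T_0-\bar T$. Then*
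$$\mathcal L=A\alpha+dE\tau+\mathcal D .$$

Write $\mathcal L_a,\mathcal L_p,\mathcal L_f$ for the infimal losses in the three classes. All asymptotic statements about losses are for $\lambda\to0$ with every other parameter, including $N$, fixed. Put
$$\ell=\log(1/\lambda),\qquad w_i=p_i(c_i-r),\qquad W=\sum_iw_i .$$
For $j\le k$ define
$$\Lambda_{jk}=\Lambda_{kj}=\sum_iw_i\prod_{l=j}^{k-1}L_i(Y_l),\qquad R_k=\sum_{j=1}^k\Lambda_{jk}.$$
In particular $\Lambda_{kk}=W$. The quantity $R_k$ is a cost-weighted mixture of Shiryaev–Roberts statistics (Roberts 1966, Pollak 1987). It is known before $h_k$ is chosen.

Every policy that we construct stops at
$$\tau=\min\{k\ge1:R_{k+1}\ge\ell/\lambda\}.\tag{1}$$

**Lemma 2.** *Let $\nu$ be the number of observations that a sampling rule would take before $\theta$ if it were never stopped. If $E\nu<\infty$, then with the stopping rule (1),*
$$\mathcal L\le\big(d+O(1/\ell)\big)E\nu+\mathcal D+O(\ell).$$
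*Moreover $\tau\le\nu+\sigma$ for a random variable $\sigma$ such that, given $J=i$, $\sigma$ is independent of $\theta$ and $\sigma/\ell\to b_i$ in $L^1$.*

## 3. Structure of Adaptive Sampling

The adaptive problem has a limit that involves neither $\lambda$ nor stopping. Let
$$C_n=\sup E_0\Big[2\sum_{k=1}^nx_k-\sum_{j,k=1}^nx_jx_k\Lambda_{jk}\Big],\tag{2}$$
where each $x_k\ge0$ is a bounded function of $Y_1,\dots,Y_{k-1}$. Here $x_k$ is a rescaled interval. The linear term rewards time that passes without sampling, and the quadratic term is the delay cost that this time creates.

Problem (2) still has an $N$-dimensional state. We compare it with a scalar quantity. Under $P_0$, reversing the order of the observations shows that $R_k$ increases in distribution to
$$R=\sum_{n\ge0}\Lambda_{1,n+1}.$$
Let $F$ be the distribution function of $R$, let $R'$ be an independent copy, and put
$$G=E_0\min(R,R').$$
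The mean of $R$ itself is infinite. The next lemma is the key step.

**Lemma 3.** *We have $0<G<\infty$ and $C_n\le n/G+O(n^{2/3})$ as $n\to\infty$.*

For a continuity point $q$ of $F$ with $F(q)>0$, define
$$g(q)=E_0[R-W/2;\,R\le q],\qquad \kappa(q)=\frac{2g(q)}{F(q)^2}.$$
The *two-interval chart with warning limit $q$* stops according to (1) and uses
$$h_k=h\,\mathbf 1\{R_k\le q\},\qquad h=\sqrt{\frac{d}{\lambda g(q)}}.\tag{3}$$

**Theorem 1 (Adaptive sampling).**

1. *The limit $\kappa_a=\lim_n n/C_n$ exists, and $\mathcal L_a\sim\sqrt{2d\kappa_a/\lambda}$ as $\lambda\to0$.*
2. *$G\le\kappa_a\le3G$.*
3. *The loss of the two-interval chart is at most $(1+o(1))\sqrt{2d\kappa(q)/\lambda}$. There is a warning limit $q$, independent of $\lambda$ and $d$, with $\kappa(q)\le3G$. For this limit,*
$$\limsup_{\lambda\to0}\ \frac{\mathcal L(\text{chart})}{\mathcal L_a}\le\sqrt3 .$$

**Remark 1.** The comparison is with all adaptive policies, including those that choose sample sizes and intervals from the full posterior vector. The causes need no likelihood ratio ordering and no least favorable member, and the observations may be multivariate.

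**Remark 2.** The lower bound in part 2 can hold with equality. Let $N=1$, and let $f_1$ be $f_0$ conditioned on an event of probability $1-\pi\in(0,1)$. Then $R=W\sum_{n=0}^T(1-\pi)^{-n}$ with $P_0(T\ge n)=(1-\pi)^n$, so $G=W/\pi$. For $W<q<2W$ we also have $\kappa(q)=W/\pi$. In this case the chart is asymptotically optimal.

## 4. Computation of the Chart

The chart is designed from simulations of the in-control process alone.

**Step 0.** Simulate $R$. Its series converges geometrically, by (7) in the Appendix.

**Step 1.** Choose $q$ by a one-dimensional search on $\kappa(q)$, and compute $h$ from (3). Set $\phi_i=w_i$ for each cause.

**Step 2.** If $\sum_i\phi_i\le q$, wait $h$. Otherwise do not wait. Then take an observation $y$.

**Step 3.** Replace each $\phi_i$ by $w_i+\phi_iL_i(y)$. Stop if $\sum_i\phi_i\ge\ell/\lambda$, and return to Step 2 otherwise.

Each observation requires $N$ likelihood ratios and $O(N)$ arithmetic operations. The simulation in Step 0 also estimates $\sqrt{\kappa(q)/G}$, which bounds the limiting loss ratio for the instance at hand.

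## 5. Optimal Prescheduled Sampling

About $b_i\ell$ observations are needed to confirm cause $i$. This suggests measuring position by the number of observations taken, in units of $\ell$, and treating each wait as a mass placed at that position. Two waits then interact when too few observations lie between them. Define
$$K(y)=\sum_iw_i\mathbf 1\{|y|<b_i\}.$$

A *cycle* is an increasing sequence of points $(y_j)_{j\in\mathbb Z}$ with masses $\mu_j>0$, such that $y_{j+k}=y_j+P$ and $\mu_{j+k}=\mu_j$ for some $k$ and $P$. It represents the plan that waits for a time proportional to $\mu_j$ and then takes a sample of about $(y_{j+1}-y_j)\ell$ observations. Its *index* is the normalized energy
$$\frac{PQ}{M^2},\qquad M=\sum_{j=1}^k\mu_j,\qquad Q=\sum_{j=1}^k\sum_{l\in\mathbb Z}\mu_j\mu_lK(y_l-y_j).$$
Let $\kappa_p$ be the infimum of the index over all cycles, and let $\kappa_f=2\sum_iw_ib_i$.

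**Theorem 2 (Prescheduled sampling).** *As $\lambda\to0$,*
$$\mathcal L_p\sim\sqrt{2d\kappa_p\ell/\lambda},\qquad \mathcal L_f\sim\sqrt{2d\kappa_f\ell/\lambda}.$$
*The fixed interval $h=\sqrt{2d/(\kappa_f\lambda\ell)}$ is asymptotically optimal in its class.*

**Remark 3.** The fixed-interval formula is the one that first-order detection theory predicts (Tartakovsky and Veeravalli 2005). The new part is the formula for $\mathcal L_p$, whose lower bound covers all deterministic plans, periodic or not. With Theorem 1, it shows that the price of fixing the plan in advance grows like $\sqrt{\log(1/\lambda)}$.

Duncan's design corresponds to a *regular* cycle, with equal masses and a common gap $a$. Its index is
$$a\sum_iw_i\big(2\lceil b_i/a\rceil-1\big).\tag{4}$$

A richer family is built recursively. A *group of level 1* is one point, with *resistance* $w_1$. A *group of level $i+1$* is a row of one or more groups of level $i$, with a gap $b_i$ between neighbors. If these have resistances $\omega_1,\dots,\omega_m$, they share the mass in proportion to $1/\omega_1,\dots,1/\omega_m$, and the new group has resistance
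$$w_{i+1}+\Big(\sum_l1/\omega_l\Big)^{-1}.$$
The *length* of a group is the distance between its extreme points. A *nested cycle* repeats one group of level $N$ with gaps $b_N$.

**Theorem 3 (Structure of the optimal cycle).**

1. *We have $\kappa_f/2\le\kappa_p<\kappa_f$, so $\lim\mathcal L_f/\mathcal L_p\in(1,\sqrt2]$. For $N=1$ the limit is $\sqrt2$, and the regular cycle with gap $b_1$ attains $\kappa_p$.*
2. *For every $D>0$, some cycle with at most $1+D/b_1$ points per period, and all gaps in $[b_1,b_N]$, has index at most $(1+b_N/D)\kappa_p$.*
3. *Let $\gamma=(1+\sqrt5)/2$. Suppose that $b_1<\dots<b_N$ and $w_i\ge\gamma(w_1+\dots+w_{i-1})$ for all $i$. Then a nested cycle attains $\kappa_p$, and $\kappa_p$ is the minimum of $(\text{length}+b_N)\times\text{resistance}$ over groups of level $N$. For $N=2$ this reads*
$$\kappa_p=\min_{k\in\{1,2,\dots\}}\big(b_2+(k-1)b_1\big)\big(w_2+w_1/k\big).\tag{5}$$
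4. *Formula (5) can fail if $\gamma$ is replaced by any smaller constant.*

**Remark 4.** With two causes, a common sample size can forfeit nearly all the gain from grouping. Take $w_1=w_2=b_2=1$. Then (4) is at least $a+(2-a)=2$. Nested cycles have index at most $(1+(k-1)b_1)(1+1/k)$, which can be made to approach 1 as $b_1\to0$.

Without the condition in part 3, an optimal cycle need not exist.

**Theorem 4 (No optimal cycle).** *There is a process with three causes, each a shift in a normal mean, for which no cycle has index $\kappa_p$.*

## 6. A Numerical Example

Consider normal shifts of $3$ and $0.5$ standard deviations, so that $b_1=2/9$ and $b_2=8$. Let $w_1=1$ and $w_2=2$. Formula (5) applies, and its minimum is at $k=4$. The optimal cycle has four equal waits. Three are followed by routine samples of about $2\ell/9$ observations, and the fourth by an audit of about $8\ell$.

| Plan | Constant $\kappa$ | $\sqrt{\kappa/\kappa_p}$ |
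|---|---|---|
| Single observations at a fixed interval | 32.44 | 1.29 |
| Best regular cycle | 24.00 | 1.11 |
| Three routine samples and one audit | 19.50 | 1.00 |

These are limiting constants computed from the formulas above. They are not simulated losses at a particular $\lambda$.

## 7. Conclusions

When failures are rare, many causes do not force a complicated sampling policy. One statistic and two limits come within $\sqrt3$ of the best adaptive loss. If the plan must be fixed in advance, observations should be grouped, and different causes can call for different sample sizes.

The results are first-order statements as $\lambda\to0$. The factor $\sqrt3$ does not depend on the model, but the speed of convergence does. The analysis uses the total-reward criterion, under which a false alarm forfeits the remaining in-control life, and it assumes no setup cost per sample. Open questions include a guarantee that is uniform in $\lambda$, the best constant in place of 3 in Theorem 1, and transitions between out-of-control states.

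## Appendix. Proofs of Lemmas and Theorems

### A. Proof of Lemma 1 and basic estimates

Put $u_k=e^{-\lambda t_k}$, with $u_k=1$ for $k\le0$. Let $\chi_k=\mathbf 1\{\tau\ge k\}$ and $m_k=\chi_k(u_{k-1}-u_k)$. These are functions of $Y_1,\dots,Y_{k-1}$.

Given $\theta=s$ and $J=i$, the first $k$ observations have density $\prod_{l\le k:\,t_l\ge s}L_i(Y_l)$ with respect to $P_0$. Hence, for $x\ge0$,
$$P(\tau=k,\ \theta>t_k+x,\ J=i)=p_ie^{-\lambda x}E_0[u_k;\tau=k].$$
It follows that $E(\theta-t_\tau)^+=\alpha/\lambda$ and $ET_X=\alpha T_0+(1-\alpha)\bar T$. Substituting $t_\tau=\theta+(t_\tau-\theta)^+-(\theta-t_\tau)^+$ in the reward proves the lemma. ∎

The same density gives $E_0\sum_km_k=1-\alpha$, $E\nu=E_0\sum_{k\ge1}u_k$, and
$$\mathcal D=E_0\sum_k\chi_k\Big[h_k\sum_{j<k}m_j\Lambda_{jk}+W\int_{t_{k-1}}^{t_k}\lambda e^{-\lambda s}(t_k-s)\,ds\Big].$$
The integral lies between $(u_{k-1}-u_k)h_k/2$ and $\lambda u_{k-1}h_k^2/2$. Also $m_k\le\lambda u_{k-1}\chi_kh_k$. Therefore
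$$\frac1{2\lambda}E_0\sum_{j,k}\frac{m_jm_k\Lambda_{jk}}{u_{\max(j,k)-1}}\ \le\ \mathcal D\ \le\ \frac\lambda2E_0\sum_{j,k}u_{\min(j,k)-1}h_jh_k\Lambda_{jk}.\tag{6}$$

For $\phi\in\mathbb R_+^N$ write $|\phi|=\sum_i\phi_i$ and
$$M_n(\phi)=\sum_i\phi_i\prod_{l=1}^nL_i(Y_l).$$
This is a nonnegative $P_0$-martingale. By strict Jensen, $\rho=\max_iE_0L_i^{2/3}<1$. Subadditivity of $x^{2/3}$ gives
$$E_0M_n(\phi)^{2/3}\le N|\phi|^{2/3}\rho^n.\tag{7}$$
Below, $B$ denotes constants that do not depend on $\lambda$, $n$ or $D$.

For the lower bounds we cut the indices into blocks $\{vn+1,\dots,(v+1)n\}$, $v\ge0$. Put $U_v=\chi_{vn+1}u_{vn}$ and $S=\sum_vE_0U_v$. Since $E_0U_v\le P(\tau>vn)$, we have $E\tau\ge n(S-1)$. Lemma 1 and (6) now yield
$$\mathcal L\ge A\alpha+2\sqrt{dnS\mathcal D}-dn,\qquad 2\lambda\mathcal D\ge\sum_vE_0\sum_{j,k\in\text{block }v}\frac{m_jm_k\Lambda_{jk}}{u_{vn}}.\tag{8}$$

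### B. Proof of Lemma 2

The event $\{\tau\le\nu\}$ depends only on $\theta$ and the in-control observations. We may therefore compute its probability under $P_0$ with an independent $\theta$. In the filtration generated by $\theta$ and the observations, $\nu$ is a stopping time and $R_{k+1}-W(k+1)$ is a martingale. Optional stopping and Fatou's lemma give
$$\alpha\,\ell/\lambda\le W(E\nu+1).$$
Since $A\lambda\to r$, it follows that $A\alpha=O(1/\ell)(E\nu+1)$.

Let $\sigma$ be the first $n\ge1$ such that
$$\sum_{l=\nu+1}^{\nu+n}\log L_J(Y_l)\ge\log\frac{\ell}{\lambda w_J}.$$
Then $R_{\nu+\sigma+1}\ge\ell/\lambda$, so $\tau\le\nu+\sigma$. Given $J=i$, the summands are i.i.d. with mean $I_i$ and are independent of $\theta$.

For a random walk with finite positive mean $I$, the passage time over level $x$, divided by $x$, tends to $1/I$ in $L^1$ (Gut 2009, Chapter 3). Thus $\sigma/\ell\to b_i$ in $L^1$, and Lemma 1 completes the proof. ∎

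### C. Proof of Lemma 3

Write $\bar F=1-F$, so that $G=\int_0^\infty\bar F(t)^2dt$. By (7), $E_0R^{2/3}<\infty$. Hence $\bar F(t)\le Bt^{-2/3}$ and $W\le G<\infty$.

Put $\Lambda_n=M_n(w)$, $R^n=\Lambda_0+\dots+\Lambda_n$ and $R^{-1}=0$. Let $s_n$ be the average of $\bar F$ over $[R^{n-1},R^n]$, or $\bar F(R^n)$ if this interval is a point. Then $s_n$ depends only on $Y_1,\dots,Y_n$, and $1\ge s_0\ge s_1\ge\cdots$. Define
$$V(\phi)=\frac1G\sum_{n\ge0}E_0\,\Gamma\big(s_nM_n(\phi)\big),\qquad\Gamma(x)=1-\big((1-x)^+\big)^2 .$$
Since $\Gamma(x)\le2x^{2/3}$, (7) gives $0\le V(\phi)\le B|\phi|^{2/3}$. With $\circ$ denoting the coordinatewise product, we claim that
$$V(\phi+xw)-V(\phi)\ge2x-2x|\phi|-Wx^2\quad(x\ge0),\tag{9}$$
$$E_0V\big(\phi\circ L(Y)\big)\ge V(\phi)-1/G.\tag{10}$$

*Proof of (9).* First,
$$E_0\sum_ns_n\Lambda_n=E_0\int_0^R\bar F(t)\,dt=G.$$
Next, Jensen's inequality gives $s_n^2\Lambda_n\le\int_{R^{n-1}}^{R^n}\bar F^2$. For $t\ge0$, let $n(t)=\min\{n:R^n>t\}$, which is a stopping time. Optional stopping for nonnegative martingales gives, for every $\psi\in\mathbb R_+^N$,
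$$E_0\sum_ns_n^2\Lambda_nM_n(\psi)\le\int_0^\infty\bar F(t)^2E_0\big[M_{n(t)}(\psi);\,n(t)<\infty\big]dt\le G|\psi| .$$
Since $\Gamma'(x)\ge2(1-x)$, these two estimates imply
$$\frac1GE_0\sum_ns_n\Lambda_n\Gamma'\big(s_nM_n(\psi)\big)\ge2(1-|\psi|).$$
Take $\psi=\phi+yw$ and integrate over $0\le y\le x$. Tonelli's theorem gives (9).

*Proof of (10).* In the $n$th term of $V(\phi\circ L(Y))$, label the extra observation $Y$ as $Y_{n+1}$. This is allowed because the likelihood ratios commute and $s_n$ does not involve $Y_{n+1}$. The term becomes
$$E_0\Gamma\big(s_nM_{n+1}(\phi)\big)\ge E_0\Gamma\big(s_{n+1}M_{n+1}(\phi)\big).$$
Summing recovers every term of $V(\phi)$ except the first, which is at most $1/G$.

*Conclusion.* Take any $x_1,\dots,x_n$ in (2). Replacing each $x_k$ by $\min(x_k,1/W)$ cannot lower the objective, so assume $x_k\le1/W$. Set $\psi_1=0$ and $\psi_{k+1}=(\psi_k+x_kw)\circ L(Y_k)$. Then $|\psi_k|=\sum_{j<k}x_j\Lambda_{jk}$. By (9) and (10), the objective equals
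$$\sum_{k=1}^nE_0\big[2x_k-2x_k|\psi_k|-Wx_k^2\big]\le\frac nG+E_0V(\psi_{n+1}).$$
Since $E_0|\psi_{n+1}|\le n$, the last term is at most $Bn^{2/3}$. ∎

### D. Proof of Theorem 1

**Step 1: a lower bound for every policy.** Fix $n$ and a policy with finite loss. Condition on the first $vn$ observations. If $U_v>0$ and $z>0$, the variables $zm_k/U_v$ in block $v$ are admissible in (2). Multiply the resulting inequality by $U_v$, take expectations, and sum over $v$. By (8),
$$2z(1-\alpha)-2\lambda z^2\mathcal D\le C_nS .$$
Optimizing over $z$ gives $(1-\alpha)^2\le2\lambda C_nS\mathcal D$. Thus
$$\mathcal L\ge\min\Big\{A,\sqrt{\frac{2dn}{\lambda C_n}}\Big\}-dn .$$
Since $A\sim r/\lambda$,
$$\liminf_{\lambda\to0}\frac{\lambda\mathcal L_a^2}{2d}\ge\sup_n\frac n{C_n}.\tag{11}$$

**Step 2: the loss of the chart.** Put $\xi_k=\mathbf 1\{R_k\le q\}$ and $\varepsilon=\lambda h$, so $\varepsilon\to0$. For an integer $D$, let $R_{k,D}$ be the part of the sum $R_k$ with $j\ge k-D$. It is independent of $u_{k-D-1}$ and stochastically smaller than $R$. For $k>D$ it has the law of $R^D$. Also, $\Lambda_{jk}$ is independent of $u_{j-1}$.

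On every path, $\sum_k\xi_ku_k\le\sum_{m\ge1}e^{-\varepsilon m}\le1/\varepsilon$. For $\eta>0$,
$$\xi_k\ge\mathbf 1\{R_{k,D}\le q-\eta\}-\sum_{j<k-D}(\Lambda_{jk}/\eta)^{2/3}.$$
Multiply by $u_k$. In the first term use $u_k\ge e^{-\varepsilon(D+1)}u_{k-D-1}$, and in the sum use $u_k\le u_{j-1}$. Taking expectations, summing over $k\le m$ and using (7), we obtain
$$\Big(e^{-\varepsilon(D+1)}F(q-\eta)-B\eta^{-2/3}\rho^D\Big)\sum_{k=1}^mE_0u_k\le\frac1\varepsilon+B\eta^{-2/3}\rho^D .$$
Let $m\to\infty$, $\lambda\to0$, $D\to\infty$ and $\eta\to0$, in that order. Continuity of $F$ at $q$ gives
$$E\nu\le\frac{1+o(1)}{\lambda hF(q)}.$$

By (6),
$$\mathcal D\le\lambda h^2E_0\sum_k\xi_k\Big[\sum_{j<k}u_{j-1}\Lambda_{jk}+u_{k-1}W/2\Big].$$
The terms with $j\ge k-D$, including the diagonal term, total at most
$$u_{k-D-1}(R_{k,D}-W/2)\mathbf 1\{R_{k,D}\le q\}.$$
For the other terms, $\xi_k\Lambda_{jk}\le q^{1/3}\Lambda_{jk}^{2/3}$. Consequently
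$$\mathcal D\le\lambda h^2\Big[\big(E_0[R^D-W/2;\,R^D\le q]+B\rho^D\big)(E\nu+1)+Dq\Big].$$
As $D\to\infty$, the inner expectation tends to $g(q)$ by bounded convergence. Hence $\mathcal D\le(1+o(1))hg(q)/F(q)$. Lemma 2 and (3) give
$$\mathcal L\le\frac{1+o(1)}{F(q)}\Big(\frac d{\lambda h}+hg(q)\Big)=(1+o(1))\sqrt{2d\kappa(q)/\lambda}.$$

**Step 3: the warning limit.** Let $\Psi(p)=\int_0^pF^{-1}(s)\,ds$, where $F^{-1}$ is the quantile function. Then $E_0[R;R\le q]=\Psi(F(q))$ and
$$G=\int_0^12(1-p)F^{-1}(p)\,dp=2\int_0^1\Psi(p)\,dp .$$
Suppose that $\kappa(q)>3G$ for every admissible $q$. Then
$$2\Psi(p)-Wp\ge3Gp^2$$
at $p=0$ and at the corresponding values $p=F(q)$. By continuity, the inequality also holds at both ends of every jump of $F$. Across a jump, the left side is affine and the right side is convex. The inequality therefore holds on all of $[0,1)$.

Integrating gives $G-W/2\ge G$, which is impossible. So some admissible $q$ has $\kappa(q)\le3G$. Step 2 and (11) now show that $n/C_n\le3G$ for all $n$.

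**Step 4: attaining the lower bound.** Fix a large $n$. Choose $x_1,\dots,x_n\le1/W$ whose value in (2) is at least $C_n-1$. Write $H=\sum_kx_k$ and $Q=\sum_{j,k}x_jx_k\Lambda_{jk}$. Then
$$\frac{(E_0H)^2}{E_0Q}\ge C_n-1,\qquad E_0H\ge\frac{C_n-1}2.\tag{12}$$

Take $h$ of order $\lambda^{-1/2}$. We construct intervals $hx_k$ for all $k$, in rounds, and track
$$z_k=\sum_{j<k}u_{j-1}x_j\Lambda_{jk}.$$
A round applies the chosen rule to $n$ fresh observations. It then continues with zero intervals until the next index $k$ satisfies $z_k\le u_{k-1}/n$. The next round starts at that index.

Condition on the start of a round, and let $u$ be the value of $u_{k-1}$ there. The part of $z$ inherited from earlier rounds is a martingale starting at no more than $u/n$. By (6), the round contributes at most
$$\lambda h^2u\,(E_0Q/2+1/W)$$
to $\mathcal D$.

After the first $n$ observations of the round, $z$ has mean at most $2nu$. For small $\lambda$, the survival factor is still at least $u/2$. By (7), Jensen's inequality and Markov's inequality, the probability that the round needs more than $t$ further observations is at most $N(4n^2)^{2/3}\rho^t$. Its expected length is thus at most $n+B\log n$.

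Successive values of $u$ are products of independent copies of $e^{-\lambda hH}$. Their expected sum is
$$\big(1-E_0e^{-\lambda hH}\big)^{-1}\sim(\lambda hE_0H)^{-1}.$$
Lemma 2 gives
$$\mathcal L\le\frac{1+o(1)}{E_0H}\Big[\frac{d(n+B\log n)}{\lambda h}+h\Big(\frac{E_0Q}2+\frac1W\Big)\Big].$$
Optimizing $h$ and using (12), we find
$$\limsup_{\lambda\to0}\frac{\lambda\mathcal L_a^2}{2d}\le(n+B\log n)\Big[\frac1{C_n-1}+\frac8{W(C_n-1)^2}\Big].$$
Because $C_n\ge n/(3G)$, the right side is $n/C_n+o(1)$ as $n\to\infty$. Together with (11), this proves part 1. Lemma 3 and Step 3 give part 2. Steps 2 and 3, with $\kappa_a\ge G$, give part 3. ∎

### E. Proof of Theorem 2

For a finite set of weighted points, call $\sum_{j,l}\mu_j\mu_lK(y_j-y_l)$ its *energy*. Let $\operatorname{Cap}(D)$ be the supremum of $(\text{mass})^2/\text{energy}$ over such sets in $[0,D]$. Equivalently, it is the supremum of twice the mass minus the energy. Since $K\ge0$, it is subadditive in $D$. It equals $1/W$ for $D<b_1$, so it is always finite.

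We have
$$\frac D{\operatorname{Cap}(D)}\le\kappa_p\le\frac{D+b_N}{\operatorname{Cap}(D)}.\tag{13}$$
For the right inequality, repeat a finite configuration with gaps $b_N$. For the left, $t$ periods of a cycle have mass $tM$ and energy at most $tQ$. Hence $tM^2/Q\le\lceil tP/D\rceil\operatorname{Cap}(D)$, and we let $t\to\infty$.

**Upper bounds.** For a fixed interval, $E\nu\le1/(\lambda h)$ and the delay is at most $\sigma h$. Lemma 2 gives
$$\mathcal L\le(1+o(1))\Big(\frac d{\lambda h}+\frac{h\ell\kappa_f}2\Big)+O(\ell).$$
The stated interval yields the required bound.

Next fix a cycle with $M=1$, and fix $\eta>0$. Wait $H\mu_j$ and then take $\lceil(1+\eta)\ell(y_{j+1}-y_j)\rceil$ observations, where $H$ has order $\sqrt{\ell/\lambda}$. Then
$$E\nu\le(1+o(1))\frac{(1+\eta)P\ell}{\lambda H}.$$
Since $\lambda H\to0$, the density of $\theta$ modulo $H$ is uniformly $(1+o(1))/H$.

Suppose that $\theta$ falls in wait $j$, that $J=i$, and that $\sigma\le(1+\eta)b_i\ell$. Then the process stops before any wait $l$ with $y_l-y_j\ge b_i$. Averaging over $\theta$ and $J$, these events contribute at most $(1+o(1))HQ/2$ to $\mathcal D$.

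In all cases the delay is at most $H(1+\sigma/(P\ell))$. The remaining events therefore contribute $o(H)$, by the $L^1$ convergence in Lemma 2. Optimizing $H$ gives
$$\mathcal L\le(1+o(1))\sqrt{2d(1+\eta)PQ\ell/\lambda}.$$
Now let $\eta\to0$ and take the infimum over cycles.

**Lower bounds.** By the upper bounds, it suffices to consider prescheduled policies with $\mathcal L=O(\sqrt{\ell/\lambda})$. For these,
$$\alpha=O(\sqrt{\lambda\ell}),\qquad\mathcal D=O(\sqrt{\ell/\lambda}).$$
Fix $D>0$ and $0<\eta<1/2$. Put $\ell'=(1-2\eta)\ell$, and use blocks of length $n=\lfloor D\ell'\rfloor$. Define
$$\pi_v=P_0(\tau>vn),\qquad\bar U_v=\pi_vu_{vn},\qquad\bar M_v=E_0\sum_{k\in\text{block }v}m_k .$$
Ignore blocks with $\pi_v=0$. For the others let $\beta_v=P_0(\tau\le(v+1)n\mid\tau>vn)$.

Call a block *bad* if $u_{(v+1)n}<u_{vn}/2$ or $\beta_v>\lambda^{1-\eta/2}$. Blocks of the first kind at least halve the nonincreasing sequence $\bar U_v$, so their $\bar U_v$ sum to at most 2. Every other block contributes at least $\bar U_v\beta_v/2$ to $\alpha$. Hence
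$$\sum_{\rm bad}\bar U_v\le2+2\alpha\lambda^{\eta/2-1}.$$
The diagonal terms in (8) and the Cauchy–Schwarz inequality give $\sum_v\bar M_v^2/\bar U_v\le2\lambda n\mathcal D/W$. A second use of Cauchy–Schwarz gives
$$\Big(\sum_{\rm bad}\bar M_v\Big)^2=O(\lambda^{\eta/2}\ell^2)\to0 .$$
Thus the good blocks satisfy $\sum\bar M_v\to1$.

In a good block we use a change-of-measure estimate of the kind in Lai (1998). Take $j\le k$ in the block with $k-j<b_i\ell'$, and put $Z=\prod_{l=j}^{k-1}L_i(Y_l)$. This variable has mean 1 and is independent of $\{\tau>vn\}$. Therefore
$$E_0[\chi_kZ]\ge\pi_v\Big(1-\beta_v\lambda^{\eta-1}-E_0[Z;\,Z>\lambda^{\eta-1}]\Big).$$
The second term in parentheses is at most $\lambda^{\eta/2}$. The third is at most the probability that a random walk with mean $I_i$ exceeds $(1-\eta)\ell$ within $(1-2\eta)\ell/I_i$ steps. That probability tends to zero by the strong law. Both estimates are uniform in the block and in $j,k$.

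Put $\mu_k=u_{k-1}-u_k$. Then $m_jm_k=\chi_k\mu_j\mu_k$ for $j\le k$, and $\bar M_v\le\pi_v\sum_k\mu_k$, with the sum over the block. The contribution of a good block to (8) is at least
$$(1-o(1))\frac{\pi_v}{u_{vn}}\sum_{j,k}\mu_j\mu_kK\Big(\frac{k-j}{\ell'}\Big)\ge(1-o(1))\frac{\bar M_v^2}{\bar U_v\operatorname{Cap}(D)}.\tag{14}$$
Summing and using Cauchy–Schwarz gives $2\lambda\mathcal DS\ge(1-o(1))/\operatorname{Cap}(D)$. By (8),
$$\mathcal L\ge(1-o(1))\sqrt{\frac{2d(1-2\eta)D\ell}{\lambda\operatorname{Cap}(D)}}.$$
Let $\eta\to0$ and $D\to\infty$, and apply (13).

For a fixed interval, the diagonal terms of $\mathcal D$ give $\mathcal D\ge Wh(1-\alpha)/2$. Hence $\lambda hn\to0$, and the $\mu_k$ within a block agree up to a factor $1+o(1)$. In (14) we may then replace $1/\operatorname{Cap}(D)$ by
$$D^{-2}\int_0^D\!\!\int_0^DK(x-y)\,dx\,dy .$$
As $D\to\infty$, $D$ times this quantity tends to $\int_{\mathbb R}K=\kappa_f$. ∎

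### F. Proof of Theorem 3

**Part 1.** For a single cause, (13) with $D\uparrow b_i$ shows that every cycle has index at least $w_ib_i$. The index is additive over causes, so $\kappa_p\ge\kappa_f/2$. For $N=1$, equality follows from (4) with $a=b_1$.

By Dirichlet's simultaneous approximation theorem, for any $\delta>0$ there is $z_0\ge1$ such that every $b_iz_0$ is within $\delta$ of an integer. For small $\delta$, the number $z=z_0-2\delta/b_1$ is positive and satisfies $\lceil b_iz\rceil-b_iz<1/2$ for all $i$. With $a=1/z$, the index (4) is less than $\kappa_f$.

**Part 2.** We use the minimal-support argument of Motzkin and Straus (1965). On a given finite set, choose a probability vector $\mu$ of least energy, and among these one with smallest support $X$. Call it *reduced*. It has two properties.

(a) The potential $\Phi(y)=\sum_l\mu_lK(y-y_l)$ is constant on $X$.

(b) Every nonzero vector $v$ on $X$ with zero sum satisfies $\sum_{j,l}v_jv_lK(y_j-y_l)>0$.

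Property (a) is the first-order condition. If (b) failed, we could move along $v$ until a mass vanished, without raising the energy.

Applying (b) to $v=(1,-1)$ shows that the points of $X$ are at least $b_1$ apart. Reduced configurations in $[0,D]$ therefore have at most $1+D/b_1$ points and only finitely many interaction matrices. So one of them attains $\operatorname{Cap}(D)$.

In that configuration, shorten every gap larger than $b_N$ to $b_N$. This leaves the energy unchanged. Repeating the result with gaps $b_N$ gives a cycle of index at most $(D+b_N)/\operatorname{Cap}(D)$, and (13) proves the claim.

**Part 3.** Let $X$ be a reduced configuration attaining $\operatorname{Cap}(D)$. We show, by downward induction on $i$, that $|y-y'|<b_i$ is an equivalence relation on $X$. For $i=1$ the classes are single points, so let $i\ge2$ and assume the claim at all higher levels.

Let $X'$ be a maximal run of points whose consecutive gaps are less than $b_i$. It lies within one class at each higher level. Hence (a) and (b) hold on $X'$, using only the masses in $X'$, for the kernel
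$$K_i(y)=\sum_{l\le i}w_l\mathbf 1\{|y|<b_l\}.$$
Put $W_i=w_1+\dots+w_i$. The hypothesis is equivalent to $W_i\le\gamma w_i$. Join two points of $X'$ if they are less than $b_i$ apart, and suppose that the two extreme points are not joined.

If a shortest path between the extremes has at least three edges, its first four vertices form an induced path. On these vertices, $v=(1,-\gamma,\gamma,-1)$ has quadratic form at most
$$2(1+\gamma^2)W_i-2(2\gamma+\gamma^2)w_i=2(2+\gamma)(W_i-\gamma w_i)\le0 .$$
This contradicts (b).

Otherwise, the points joined to both extremes form a nonempty middle segment of $X'$. Let $X^-$ and $X^+$ be the nonempty sets to its left and right. Let $y$ be the left extreme and $y'$ the first middle point. Consider the contributions to $\Phi(y)-\Phi(y')=0$:

- Points of $X^-$ contribute at most $W_{i-1}$ per unit mass.
- Middle points contribute at most 0.
- Points of $X^+$ contribute at most $-w_i$ per unit mass.

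Thus $w_i\mu(X^+)\le W_{i-1}\mu(X^-)$. By symmetry, $w_i\mu(X^-)\le W_{i-1}\mu(X^+)$. These inequalities contradict $w_i>W_{i-1}$, and the induction is complete.

The energy of $X$ therefore equals
$$\sum_iw_i\sum_{\text{classes of level }i}(\text{mass of the class})^2.\tag{15}$$
Within one class of level $N$, the minimum of (15) at unit mass is the resistance of the group with the same tree of classes. This follows level by level from $\min\{\sum_l\omega_lx_l^2:\sum_lx_l=1\}=(\sum_l1/\omega_l)^{-1}$. The length of that group is at most the diameter of the class, which is less than $b_N$.

Summing over the classes of level $N$ gives
$$\operatorname{Cap}(D)\le\sum\frac1{\text{resistance}},\qquad\sum(\text{length}+b_N)\le D+b_N .$$
So some group satisfies
$$(\text{length}+b_N)\times\text{resistance}\le(D+b_N)/\operatorname{Cap}(D).$$
Only finitely many groups have length less than $b_N$. Letting $D\to\infty$ shows that one of them has product at most $\kappa_p$.

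Conversely, points in distinct groups of level $i$ are at least $b_i$ apart. Hence any nested cycle has index at most its product, whatever the weights. This proves part 3.

**Part 4.** Take $w_1=1-s$ and $w_2=s$ with $1/3\le s<1/\gamma$. Then $w_2/w_1$ ranges over $[1/2,\gamma)$. Let $b_1=1$ and $b_2=b=(1+s)/(1-s)\ge2$. The expression in (5) is convex in $k$ and equals $b$ at $k=1$ and $k=2$. Its minimum over integers is therefore $b$.

Now take the points $0,1,b,b+1$, with masses $1,1-s,1-s,1$ and period $2b+1$. Here $M=4-2s$ and $Q=M(1+s-s^2)$. The index is
$$b\left[1-\frac{(1-s)(1-s-s^2)}{(1+s)(4-2s)}\right]<b .\qquad∎$$

### G. Proof of Theorem 4

We combine a splicing argument in the manner of Aubry and Le Daeron (1983) with the parameter argument of Blondel et al. (2003). Take
$$(b_1,b_2,b_3)=(1,\ 1+a+\eta,\ 2+a),\qquad(w_1,w_2,w_3)=(1-s,\ \varepsilon,\ s-\varepsilon).$$
These values arise from normal shifts of $\sqrt{2/b_i}$ standard deviations and suitable costs. Choose $s>0$ sufficiently small, then $a>0$, then $\varepsilon>0$. Suppose, for a contradiction, that $\kappa_p$ is attained for every $\eta\in[\varepsilon,7\varepsilon]$. By Theorem 3, $1\le\kappa_p\le3$ throughout this range.

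For a cycle put $Z=2M-Q-P/\kappa_p$. Always $Z\le0$. Equality holds exactly when the index is $\kappa_p$ and the masses are scaled so that $Q=M$. Call such a cycle *optimal*. Its masses satisfy the first-order conditions
$$\sum_l\mu_lK(y_l-y_j)=1\quad\text{for all }j.\tag{16}$$
We may replace the period by a multiple, and we take $P>10$.

**Step 1: only neighbors interact.** If two points are less than 1 apart, $Z$ is affine under transfers of mass between them. We can then remove one of them and keep the cycle optimal. So assume that all gaps are at least 1. Each point now interacts with at most four others, with coefficients at most $s$. By (16), $1-4s\le\mu_j\le1$.

Shortening a gap of length at least 2 by $1/2$ would raise $Z$ by at least $1/6-O(s)>0$. If two consecutive gaps summed to less than $2+a$, lengthening one by $a$ would raise $Z$ by at least $2(s-\varepsilon)(1-4s)^2-a>0$. Both are impossible.

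Thus only neighbors interact. The coefficient between $y_j$ and $y_{j+1}$ is $s_j=s-\varepsilon\xi_j$. Here $\xi_j=1$ if gap $j$ is *long*, meaning at least $1+a+\eta$, and $\xi_j=0$ otherwise.

**Step 2: long gaps have the same parity.** Write each gap as 1 plus an excess. Two consecutive excesses sum to at least $a$.

Suppose that two successive long gaps have indices differing by $D$. Count half of each of their excesses, together with all excesses in between. The total is at least $a+\eta+a\lfloor(D-1)/2\rfloor$. Equality is attained by minimal long gaps with excesses $0,a,0,a,\dots$ between them. If there are no long gaps, all excesses can be $a/2$.

The least period for a pattern $\xi$ with $k$ points is therefore
$$P=k(1+a/2)+\eta\sum_{j=1}^k\xi_j+\frac a2\,\#\{\text{odd differences }D\}.\tag{17}$$
An optimal cycle has this period.

By (16), $\mu_j=\bar\mu+O(\varepsilon)$, where $\bar\mu=1/(1+2s)$. Hence
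$$\frac1{\kappa_p}=\frac MP\le\frac{\bar\mu+O(\varepsilon)}{1+a/2}.$$
If some difference $D$ is odd, insert there a point of mass $\bar\mu$ and a gap that is not long. This raises (17) by 1 and raises $2M-Q$ by $\bar\mu+O(\varepsilon)$. Since $\varepsilon$ is small compared with $a$, it makes $Z$ positive, which is impossible.

We may therefore take the optimal pattern to be *even*: $k$ is even and all long gaps have even index. Let $\pi(\xi)$ be its fraction of long gaps. The least index for an even pattern is
$$\frac{1+a/2+\eta\,\pi(\xi)}{c(\xi)},\qquad c(\xi)=\max_{\mu\ge0}\frac{2M-Q}k,\tag{18}$$
and $c(\xi)$ does not depend on $\eta$.

Making a gap of even index long changes $Z$ by $2\varepsilon\mu_j\mu_{j+1}-\eta/\kappa_p$. This is positive at $\eta=\varepsilon$ and negative at $\eta=7\varepsilon$. So optimal even patterns have $\pi=1/2$ at the first endpoint and $\pi=0$ at the second.

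**Step 3: the fraction is unique.** Suppose that $(\xi,\mu)$ and $(\xi',\mu')$ are optimal even cycles for the same $\eta$, with $\pi(\xi')>\pi(\xi)$. Give them a common number $k$ of points per period. There are then two successive indices of disagreement, $i<j$, at both of which $\xi'=1$ and $\xi=0$. Both indices are even.

Put $\Delta=\mu'-\mu$. Subtracting the equations (16) gives
$$\Delta_l+s_{l-1}\Delta_{l-1}+s_l\Delta_{l+1}=\varepsilon(\xi'_{l-1}-\xi_{l-1})\mu'_{l-1}+\varepsilon(\xi'_l-\xi_l)\mu'_{l+1}.$$
At most one term on the right is nonzero, so $\max_l|\Delta_l|\le\varepsilon/(1-2s)$. At $l=i+1$ and $l=j$, the right side is at least $\varepsilon(1-4s)$. Hence $\Delta_{i+1}>0$ and $\Delta_j>0$.

Since $j-(i+1)$ is odd, the signs cannot alternate strictly between these two indices. There is thus an $l$ with $i<l<j$, $\Delta_l\ne0$ and $\Delta_l\Delta_{l+1}\ge0$.

Cut both cycles at gap $l$, where $\xi_l=\xi'_l$, and join them into one even cycle with $2k$ points. The periods (17) add, and the new cycle has
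$$Z=2s_l\Delta_l\Delta_{l+1}\ge0 .$$
It is therefore optimal. But at the point of mass $\mu'_{l+1}$ just after a join, the left side of (16) is $1-s_l\Delta_l\ne1$. This is a contradiction.

**Step 4: conclusion.** Each $\eta$ now determines a single rational fraction $\pi$. By (18), an even pattern that is optimal for some $\eta$ maximizes $c$ among even patterns with its fraction. It is therefore optimal for every $\eta$ that has this fraction. The set of these $\eta$ is the set on which its index is at most that of every even pattern, so it is closed.

We have partitioned $[\varepsilon,7\varepsilon]$ into countably many closed sets, at least two of them nonempty. By the theorem of Sierpiński (1918), a compact interval has no such partition. Hence $\kappa_p$ is not attained for some $\eta$. ∎
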